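\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}

\begin{document}

\title{Poisson Group Testing with Disjoint Pools:\\ The Tradeoff Between Stages and Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Poisson group testing, the number of defectives among $n$ subjects has a right-truncated Poisson distribution with parameter $\lambda=o(n)$. Emad and Milenkovic identify the defectives with zero error in about $\log(n/\lambda)$ stages of pairwise disjoint pools, with an expected number of tests within a factor of about $1.884$ of the entropy bound. We study how far this can be improved when the pools of each stage are disjoint but otherwise arbitrary. When $\lambda$ and the number of stages $s$ both tend to infinity, we determine the minimum expected number of tests up to a factor $1+o(1)$. In this regime the entropy bound is asymptotically attained if and only if $s\geq(\frac12-o(1))\log_2(n/\lambda)$, which is half the depth of bisection. If instead $s=o(\log(n/\lambda))$, the optimum is a factor $\e$ below the cost of Li's nested algorithm. For $\lambda\to\infty$ and fixed $s$, we show that nested testing is asymptotically optimal for $s=3$ and suboptimal for every $s\geq4$, where we locate the optimal constant within a factor $\exp(2\e^{3-s}/s)$. For constant $\lambda$, we find the exact asymptotics when $s\to\infty$ and $s=o(\log n)$.
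\end{abstract}

\section{Introduction}

In group testing (GT), one looks for a small set of defectives among $n$ subjects by testing pools. A test reports whether its pool contains a defective~\cite{D43,AJS19}. Emad and Milenkovic~\cite{EM15} introduced the Poisson model, in which the number of defectives has a right-truncated Poisson distribution with parameter $\lambda=o(n)$. The entropy of the defective set is then about $\lambda\log_2(n/\lambda)$ bits, and no zero-error algorithm can use fewer tests on average. By adapting the nested algorithm of Li~\cite{L62}, they came within a factor $\e/\log_2\e\approx1.884$ of this bound, using about $\log(n/\lambda)$ stages~\cite[Thms.~8 and~9]{EM15}.

Their algorithm has a useful property, which it shares with Dorfman's~\cite{D43}: the pools of each stage are pairwise disjoint. This is necessary whenever a subject cannot take part in two tests at once, as with a component wired into a circuit or a radio that transmits on one frequency at a time. We ask for the smallest expected number of tests $\bar m_s$ of any zero-error algorithm with $s$ stages of disjoint pools.

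Earlier work relevant to this question falls into three groups. The first concerns nested algorithms, which repeatedly subdivide the positive pools. With $s$ stages they need at most about $s\lambda(n/\lambda)^{1/s}$ tests~\cite{L62,EM15}. Armend\'ariz \emph{et al.}~\cite{A22} optimized their pool sizes under a binomial prior. The second group allows overlapping pools. A bounded number of stages then suffices to approach the entropy bound with small error probability~\cite{DM12,CGHL21}, but a subject may enter many tests of the same stage. The third group limits each subject to $\Delta$ tests in total~\cite{GGJZ19,G22}. For $k=n^\theta$ defectives and $\Delta\leq\log^{1-\delta}n$, Gebhard \emph{et al.}~\cite{G22} placed the adaptive optimum asymptotically between $\e^{-1}\Delta k(n/k)^{1/\Delta}$ and $\Delta k(n/k)^{1/\Delta}$.

A stage of disjoint pools can also be viewed as one use of the union channel of Chang and Wolf~\cite{CW81}. Lancho, Fengler and Polyanskiy~\cite{LFP22} used this correspondence for nonadaptive GT. Adaptivity plays the role of feedback, which can enlarge the capacity region of a multiple-access channel~\cite{GW75}. The two-user union channel with feedback is treated in~\cite{JPV19}.

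Our contributions are as follows. First, suppose that $\lambda\to\infty$ and $s\to\infty$. We prove that
\begin{equation}\label{eq:main}
\bar m_s=(1+o(1))\,s\lambda\,g^{-1}\!\left(\frac1s\log\frac n\lambda\right),
\qquad
g(R)=\begin{cases}R\log2,&0\leq R\leq2,\\ R\log R-(R-1)\log(R-1),&R\geq2.\end{cases}
\end{equation}
Thus the factor $1.884$ can be replaced by $1$ while the number of stages is reduced to $\frac12\log_2(n/\lambda)$, and no further reduction by a constant factor is possible. The lower bound in~\eqref{eq:main} is a standard entropy count, so the main point is that it can be attained. Our construction also closes the adaptive gap in~\cite{G22} when $\Delta\to\infty$. Second, for constant $\lambda$, $s\to\infty$ and $s=o(\log n)$, we obtain a different exact asymptotic formula, which involves the whole Poisson law. Third, for $\lambda\to\infty$ and fixed $s\geq3$, we prove a lower bound stronger than the entropy count, together with a nearly matching construction. These show that nested testing is asymptotically optimal with three stages but not with four or more.

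To reach the entropy bound in $\frac12\log_2(n/\lambda)$ stages, a typical stage must yield two bits per defective from two tests per defective. Hence almost no two defectives may share a pool, and yet the outcomes must be almost independent. Halving each positive pool meets the first requirement but not the second. Random pooling meets the second but not the first. We meet both by first isolating the defectives twice, once in ``rows'' and once in ``columns''. In each later stage, every candidate chooses at random between a test belonging to its row and a test belonging to its column. Isolated defectives cannot collide. The row outcomes say almost nothing about the column outcomes, because the tester does not know which row is matched with which column.

Section~\ref{sec:setup} describes the model. Sections~\ref{sec:growing} and~\ref{sec:fixed} treat a growing and a fixed number of stages, respectively. Each gives a lower bound first and constructions second. Section~\ref{sec:summary} summarizes the results and states what remains open.

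\section{Problem setup}\label{sec:setup}

Logarithms and entropies are natural unless a base is shown, and $h(\cdot)$ is the binary entropy function. We write $[m]=\{1,\dots,m\}$ and $(x)_i=x(x-1)\cdots(x-i+1)$. The function $g$ in~\eqref{eq:main} is continuous and strictly increasing. It satisfies $g(R)=Rh(1/R)$ for $R\geq2$, and $g(R)=\log R+1-o(1)$ as $R\to\infty$.

Let $\cD$ be the set of defectives and $D=|\cD|$. As in~\cite{EM15},
\[
\Pr(D=d)=\frac{\lambda^d}{d!\,z_n}\quad(0\leq d\leq n),\qquad z_n=\sum_{d=0}^n\frac{\lambda^d}{d!},
\]
and all sets of the same size are equally likely. Throughout, $\lambda=\lambda(n)=o(n)$ is bounded away from zero, and
\[
L=\log(n/\lambda)\to\infty .
\]
A set of subjects is \emph{positive} if it meets $\cD$, and \emph{negative} otherwise.

\begin{defin}[\textbf{Disjoint-pool algorithms}]\label{def:alg}
An $s$-stage disjoint-pool algorithm tests, in each of $s$ stages, a possibly empty family of pairwise disjoint pools. The family may depend on the outcomes of earlier stages. The algorithm must output $\cD$ correctly for every set $\cD$ of subjects. The minimum expected number of tests of such an algorithm is denoted by $\bar m_s$.
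\end{defin}

Our constructions are randomized but never err. Fixing the best value of their random choices gives deterministic algorithms whose expected cost is no larger.

\begin{lemma}\label{lem:prior}
One has $\E[(D)_i]\leq\lambda^i$ for all $i\geq1$, and $H(\cD)=\lambda(L+1+o(1))$.
\end{lemma}
\begin{proof}
For $i\leq n$ we have $\E[(D)_i]=\lambda^iz_{n-i}/z_n\leq\lambda^i$, and the higher factorial moments vanish. A given set of size $d$ has probability $\lambda^d/(z_n(n)_d)$, so
\[
H(\cD)=\log z_n+L\,\E[D]+\E\Big[\sum_{i=0}^{D-1}\log(1-i/n)\Big].
\]
Markov's inequality for the untruncated law gives $\log z_n=\lambda-o(1)$. Next, $\E[D]=\lambda(1-\Pr(D=n))$, where $\Pr(D=n)\leq\lambda^n/n!\leq\e^{n(1-L)}=o(1/L)$. Finally, $\int_0^y\log(1-x)\,dx\geq-y^2$ for $0\leq y\leq1$. The last term therefore has absolute value at most $\E[D^2]/n=o(\lambda)$.
\end{proof}

We also use the following bound. Let $\mathcal A\subseteq\mathcal B$ be random finite sets, where $\mathcal B$ is determined by a random variable $V$. Then, for every $t\geq1$,
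\begin{equation}\label{eq:gibbs}
H(\mathcal A\mid V)\leq\E|\mathcal A|\log t+\E|\mathcal B|\log(1+1/t)\leq\E|\mathcal A|\log t+\E|\mathcal B|/t .
\end{equation}
This is Gibbs' inequality for the law on subsets of $\mathcal B$ with weights proportional to $t^{-|\mathcal A|}$.

\section{Methods with a growing number of stages}\label{sec:growing}

\subsection{Lower bound on the expected number of tests}

The following bound is an entropy version of the counting arguments in~\cite{GGJZ19,G22}.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ and all $s\geq1$, one has $\bar m_s\geq s\lambda\,g^{-1}(L/s)$.
\end{theorem}
\begin{proof}
Let $Y_j$ be the set of positive pools in stage $j$ of an optimal algorithm. Disjointness gives $|Y_j|\leq D$. The outcomes determine $\cD$, so Lemma~\ref{lem:prior}, the chain rule and~\eqref{eq:gibbs} yield
\[
\lambda L\leq H(\cD)\leq s\lambda\log t+\bar m_s\log(1+1/t).
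\]
With $R=\bar m_s/(s\lambda)$ and $t=\max\{1,R-1\}$, the right side equals $s\lambda g(R)$.
\end{proof}

\subsection{Constructive upper bounds on the expected number of tests}

Our algorithms descend through a sequence of successively finer partitions, fixed in advance, and find the positive parts of each. Sets are always divided as evenly as possible, and empty parts are allowed. Once the product of the division factors reaches $n$, every part has at most one subject and $\cD$ is known.

The simplest way to descend is that of Li~\cite{L62}. A \emph{nested stage with ratio $Q$} divides each positive pool into $Q$ pools and tests them all, at a cost of at most $Q$ tests per defective. We do better by treating several positive parts together.

\begin{defin}[\textbf{Refiners}]
A batch consists of $b$ disjoint sets of subjects, called cells, each divided into $\Gamma$ atoms. It is simple if every cell contains exactly one defective. An $(\ell,b,\Gamma)$-refiner is a randomized procedure with $\ell$ stages of disjoint pools that tests only subjects of the batch and always determines which atoms are positive. It has cost $(c,B)$ if its expected number of tests is at most $cb$ on every simple batch, and at most $Bd^{\ell}$ on every batch with $d\geq1$ defectives.
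\end{defin}

\begin{lemma}\label{lem:compose}
Fix a partition of the subjects into cells of size at most $k$, where $u=k\lambda/n\leq1$, and divide each cell into $\Gamma$ atoms. Suppose that the positive cells are known. Given an $(\ell,b,\Gamma)$-refiner of cost $(c,B)$, one can find the positive atoms in $\ell$ stages of disjoint pools with at most $c\lambda+O(B(1+u\lambda))$ expected tests. The implied constant depends only on $b$ and $\ell$.
\end{lemma}
\begin{proof}
Arrange the positive cells into batches of $b$, padding the last batch with empty cells, and run the refiner on all batches in parallel. There are at most $D/b$ simple batches, so they contribute at most $c\lambda$.

Let $d_{\cC}$ be the number of defectives in a cell $\cC$. A batch that is not simple either has a cell with $d_{\cC}\geq2$, or is the last batch and has fewer than $b$ defectives. These batches therefore contribute at most
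\[
Bb^\ell\Big(1+\E\sum_{\cC:\,d_{\cC}\geq2}d_{\cC}^{\,\ell}\Big).
\]
For $d\geq2$ we have $d^\ell=O\big(\sum_{i=2}^{\ell+1}(d)_i\big)$. By Lemma~\ref{lem:prior}, $\sum_{\cC}\E[(d_{\cC})_i]\leq\sum_{\cC}(|\cC|\lambda/n)^i\leq u\lambda$ for $i\geq2$. The claim follows.
\end{proof}

Each of our refiners first guesses where the defectives are. The next lemma turns a good guess into a certain answer within a prescribed number of stages.

\begin{lemma}\label{lem:complete}
Let $Q,K,w\geq1$ be integers, and suppose that each cell of a batch is divided into groups of $Q^{w+1}$ atoms. Suppose that we are given a set $\cU$ of groups containing all positive groups, and a guess consisting of at most $b$ groups. Then the positive atoms can be found in $w+1$ stages of disjoint pools with at most
\[
bQ+\big\lceil Q|\cU|/K^w\big\rceil+wQ(d+Kd')
\]
tests. Here $d$ is the number of defectives in the batch, and $d'$ is the number of these that lie outside the guessed groups.
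\end{lemma}
\begin{proof}
In the first stage, test the guessed groups in pools of $Q^w$ atoms, and test the remaining atoms of $\cU$ in pools of $(KQ)^w$ atoms, the last of which may be smaller. Continue with $w$ nested stages, with ratio $Q$ on the first part and ratio $KQ$ on the second.
\end{proof}

\subsubsection{Method I}
This method handles $L/s=O(1)$. The case $R=2$ of the following lemma is the row--column scheme described in the introduction.

\begin{lemma}\label{lem:signature}
For every rational $R\geq2$ and every $0<\epsilon<1$, there is an $(\ell,b,\Gamma)$-refiner of cost $(c,B)$, with $B<\infty$, such that
\[
\log\Gamma\geq(1-\epsilon)g(R)\ell\qquad\text{and}\qquad c\leq(1+\epsilon)R\ell .
\]
\end{lemma}
\begin{proof}
Write $R=r-1+f$, where $r=\lceil R\rceil$ and $0<f\leq1$. Put $K=\lceil\e^{g(R)/\epsilon}\rceil$ and $J=(r+2)K$. Let $T$ be a large integer such that $T/R$, $fT$ and $fT/R$ are integers, and set
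\[
A=\binom{T}{T/R}^{r-1}\binom{fT}{fT/R},\qquad \Gamma=\lfloor A/J\rfloor,\qquad b=r^2J\Gamma .
\]
The usual estimates for binomial coefficients give $Tg(R)-O(\log T)\leq\log A\leq Tg(R)$.

\emph{Step 1: isolation ($r$ stages).} Give each atom $x$ independent uniform labels $\pi_1(x),\dots,\pi_r(x)\in[Jb]$. The \emph{bin} $(a,v)$ consists of the atoms with $\pi_a(x)=v$. In stage $a$, test the $Jb$ bins $(a,v)$.

\emph{Step 2: signatures ($T$ stages).} For each $v\in[Jb]$, independently draw a uniform set $\cF_v\subseteq[T]$ of size $fT$. Given these sets and the labels, each atom $x$ independently draws a \emph{schedule}. This consists of a uniform subset $\cZ_r(x)\subseteq\cF_{\pi_r(x)}$ of size $fT/R$, and a uniform ordered partition of $[T]\setminus\cZ_r(x)$ into sets $\cZ_1(x),\dots,\cZ_{r-1}(x)$ of size $T/R$. In stage $j\in[T]$, for each positive bin $(a,v)$, test the pool
\[
\{x:\pi_a(x)=v,\ j\in\cZ_a(x)\}.
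\]
The test is omitted when $a=r$ and $j\notin\cF_v$, since the pool is then empty. The pools are disjoint because $j$ lies in exactly one of the sets $\cZ_a(x)$. On a simple batch there are at most $b$ positive bins for each $a$, so this step uses at most $b((r-1)T+fT)=bRT$ tests.

Let $\sigma(a,v)$ be the set of stages of Step~2 in which the pool of bin $(a,v)$ tested positive. It is the union of the sets $\cZ_a(y)$ over the positive atoms $y$ in that bin. We \emph{accept} $x$ if
\[
\cZ_a(x)=\sigma(a,\pi_a(x))\qquad\text{for all }a\in[r].
\]
The guess consists of those atoms that are the only accepted atom of their cell.

\emph{Accuracy of the guess.} Suppose that the batch is simple. A positive atom is accepted unless it shares a bin with another positive atom, which has probability at most $r/J$.

Now fix a negative atom $x$, and let $\cT_a$ be the set of positive atoms in the bin $(a,\pi_a(x))$. Call $x$ \emph{tangled} if the sets $\pi_r(\cT_1),\dots,\pi_r(\cT_r)$ are not pairwise disjoint. The expected number of ordered pairs $(y,y')$ of positive atoms with $\pi_r(y)=\pi_r(y')$, including $y=y'$, is at most $2b$. Given the labels of the positive atoms and indices $a\neq a'$, such a pair has $y\in\cT_a$ and $y'\in\cT_{a'}$ with probability $(Jb)^{-2}$. Hence $x$ is tangled with probability at most $r^2/b$.

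Condition on all labels, and suppose that $x$ is not tangled. If some $\cT_a$ is empty, then $x$ is not accepted. Otherwise $\pi_r(\cT_r)=\{\pi_r(x)\}$. Let $X_v$ consist of $\cF_v$ and the schedules of all atoms whose last label is $v$. The variables $X_v$ are independent, and the law of each is invariant under permutations of $[T]$. The set $\sigma(a,\pi_a(x))$ is determined by $(X_v:v\in\pi_r(\cT_a))$. It follows that the $r-1$ sets $\sigma(a,\pi_a(x))$ with $a<r$ are independent of one another and of $X_{\pi_r(x)}$, which contains the schedule of $x$. By permutation invariance, each of them equals any prescribed set of size $T/R$ with probability at most $\binom{T}{T/R}^{-1}$. Moreover, given $\cF_{\pi_r(x)}$ and the schedules of the positive atoms, $\cZ_r(x)$ is uniform among $\binom{fT}{fT/R}$ sets. Thus $x$ is accepted with conditional probability at most $1/A$.

A union bound over the atoms of each cell now gives
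\[
\E[d']\leq b\left(\frac rJ+\frac\Gamma A+\frac{\Gamma r^2}{b}\right)\leq\frac{(r+2)b}{J}=\frac bK .
\]

\emph{Step 3: completion.} Apply Lemma~\ref{lem:complete} with $Q=1$ and $w=\lceil\epsilon T\rceil$. Groups are then atoms, and we let $\cU$ consist of all $b\Gamma$ of them. Since $K^w\geq\e^{Tg(R)}\geq\Gamma$, this step takes at most $2b+2wb$ expected tests on a simple batch.

We have obtained a refiner with $\ell=r+T+w+1$ and $c=rJ+RT+2+2w$. Its number of tests is bounded over all batches, so $B<\infty$. As $T\to\infty$, the parameter $J$ stays fixed, and
\[
\frac c\ell\to\frac{R+2\epsilon}{1+\epsilon}\leq R,\qquad
\frac{\log\Gamma}\ell\to\frac{g(R)}{1+\epsilon}>(1-\epsilon)g(R).
\]
Any sufficiently large admissible $T$ therefore works.
\end{proof}

\begin{theorem}\label{thm:many}
If $\lambda\to\infty$ and $L/s=O(1)$, then $\bar m_s=(1+o(1))\,s\lambda\,g^{-1}(L/s)$.
\end{theorem}
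\begin{proof}
By Theorem~\ref{thm:lower}, only the upper bound is needed. Passing to subsequences, we may assume that $L/s\to\tau\in[0,\infty)$. With $R_*=\max\{2,g^{-1}(\tau)\}$, the claimed value is $(1+o(1))\lambda LR_*/g(R_*)$. Fix a rational $R>R_*$, choose $\epsilon>0$ with $(1-\epsilon)g(R)>\tau$, and take the refiner of Lemma~\ref{lem:signature}.

In the first stage, divide the subjects into $\lceil\lambda\sqrt L\rceil$ cells and test them. Then apply Lemma~\ref{lem:compose} a total of $\nu=\lceil L/\log\Gamma\rceil$ times, the atoms of one application becoming the cells of the next. This identifies $\cD$ because $\lambda\Gamma^\nu\geq n$. For large $n$, the number of stages is
\[
1+\nu\ell\leq1+\ell+\frac{L}{(1-\epsilon)g(R)}\leq s .
\]
In every application $u\leq L^{-1/2}+\lambda/n=o(1)$. The expected number of tests is therefore at most
\[
o(\lambda L)+\nu\,(c+o(1))\lambda\leq(1+o(1))\frac{1+\epsilon}{1-\epsilon}\,\frac{R}{g(R)}\,\lambda L .
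\]
Let $\epsilon\to0$ and then $R\to R_*$.
\end{proof}

Since $g(R)<R\log2$ for $R>2$ and $g(R)/R$ is nonincreasing, Theorems~\ref{thm:lower} and~\ref{thm:many} give the following threshold.

\begin{corollary}\label{cor:half}
Let $\lambda\to\infty$. Then $\bar m_s=(1+o(1))\lambda\log_2(n/\lambda)$ if and only if $s\geq(\frac12-o(1))\log_2(n/\lambda)$.
\end{corollary}

\subsubsection{Method II}
When $s=o(L)$, each stage has many pools per defective, and collisions are rare even under random pooling. We measure a refiner by its gain $G$ over $\ell$ nested stages of about the same cost.

\begin{defin}[\textbf{Attainable gains}]
The tuple $(\ell,b,G,\epsilon)$ is attainable if there is a constant $B_0$ such that, for every sufficiently large integer $Q$, there is an $(\ell,b,\Gamma)$-refiner with $\Gamma\geq GQ^\ell$ and cost $((1+\epsilon)\ell Q,\,B_0Q)$.
\end{defin}

Define
\[
G_\rho=\exp(\rho-2\e^{-\rho})\quad(\rho\geq2),\qquad \kappa_b=(b!)^{1/b}/b\in[\e^{-1},1].
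\]
The next proof combines Lemma~\ref{lem:complete} with random pooling and a first-moment count of competing solutions. The latter two tools are standard in nonadaptive GT~\cite{CGHL20,LFP22}.

\begin{lemma}\label{lem:hash}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] For each integer $\rho\geq2$ and each $0<G<G_\rho$, there is a $b$ such that $(\rho+2,b,G,\epsilon)$ is attainable.
\item[(b)] For each $b\geq1$, there is an attainable tuple $(\ell,b,G,\epsilon)$ with $G^{1/\ell}=(1-\epsilon)/\kappa_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts use the same procedure, with constants $\rho,b,C,K,w$ chosen below. Divide each cell into $N=\lfloor CQ^\rho\rfloor$ groups of $Q^{w+1}$ atoms. In each of $\rho$ stages, assign every group independently and uniformly to one of $bQ$ pools. Let $\cU$ be the set of groups all of whose pools are positive. A negative group belongs to $\cU$ with probability at most $(d/(bQ))^\rho$, so
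\[
\E|\cU|\leq d+Cb(d/b)^\rho .
\]
A \emph{solution} is a choice of one group from each cell that would produce exactly the observed outcomes. Take any solution as the guess, or the empty guess if there is none, and apply Lemma~\ref{lem:complete}. The resulting refiner has $\ell=\rho+w+1$ and $\Gamma=(C-o(1))Q^\ell$ as $Q\to\infty$. It uses $O(Qd^\rho)$ expected tests on any batch with $d\geq1$ defectives. On a simple batch it uses at most
\begin{equation}\label{eq:cost}
1+bQ\left(\ell+\frac{1+C}{K^w}+\frac{wK\,\E[d']}{b}\right).
\end{equation}

Consider a simple batch. With probability at least $1-\rho b/Q$, no two positive groups share a pool in any of the $\rho$ stages. Condition on such an assignment of the positive groups. Suppose that a solution differs from the truth in exactly $i$ cells. In each stage, its $i$ negative groups must then occupy the $i$ pools of the groups they replace. This has probability $(i!/(bQ)^i)^\rho$, and there are at most $\binom biN^i$ candidates. Hence, for every $i_0\geq0$,
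\begin{equation}\label{eq:moment}
\Pr(d'>i_0)\leq\frac{\rho b}{Q}+\sum_{i_0<i\leq b}\binom biC^i\left(\frac{i!}{b^i}\right)^{\rho}.
\end{equation}

(a) We first show that $\phi(x)=h(x)/x+\rho\log x$ is at most $2\e^{-\rho}$ on $(0,1]$. We have $\phi(0+)=-\infty$, $\phi(1)=0$ and $\phi'(x)=(\rho x+\log(1-x))/x^2$. At an interior critical point, $y=1-x$ satisfies $y=\e^{-\rho(1-y)}$, and
\[
\phi(x)=(\rho-1)\log(1-y)+\rho y\leq y .
\]
The strictly convex function $v\mapsto\e^{-\rho(1-v)}-v$ vanishes at $y$ and at $1$. It is negative at $v=2\e^{-\rho}$, because $2\rho\e^{-\rho}<\log2$. Thus $y<2\e^{-\rho}$, as required.

Choose $C\in(G,G_\rho)$ and $w=1$. The bounds $\binom bi\leq\e^{bh(i/b)}$ and $i!\leq\e b\,(i/\e)^i$ show that the $i$th term in~\eqref{eq:moment} is at most
\[
(\e b)^\rho\big(C\e^{\phi(i/b)-\rho}\big)^i\leq(\e b)^\rho(C/G_\rho)^i .
\]
Taking $i_0=\sqrt b$, we see that $\limsup_{Q\to\infty}\E[d']/b$ tends to zero as $b\to\infty$. In~\eqref{eq:cost}, choose first $K$ and then $b$ sufficiently large.

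(b) For $\eta>0$, put $w=\lceil\eta\rho\rceil$ and $K=\lceil\e^{1/\eta}\rceil$. Choose $\delta\in(0,1)$ with $(1+\delta)^b-1\leq1/(2K)$, and let $C=\delta\kappa_b^{-\rho}$. Then $C\leq\e^\rho\leq K^w$. Since $i!/b^i\leq\kappa_b^i$ for $i\leq b$, inequality~\eqref{eq:moment} with $i_0=0$ gives $\E[d']\leq b/K$ for large $Q$. So~\eqref{eq:cost} is at most $bQ(\ell+w+3)$. As $\rho\to\infty$,
\[
\frac{\ell+w+3}{\ell}\to\frac{1+2\eta}{1+\eta},\qquad (C/2)^{1/\ell}\to\kappa_b^{-1/(1+\eta)} .
\]
Choose $\eta$ small and then $\rho$ large.
\end{proof}

\begin{lemma}\label{lem:gain}
Let $(\ell,b,G,\epsilon)$ be a fixed attainable tuple. If $\lambda\to\infty$ and $s=o(L)$, then
\[
\bar m_s\leq(1+\epsilon+o(1))\,s\lambda\,\e^{L/s}\,G^{-\nu/s},\qquad\text{where }\nu=\lfloor(s-1)/\ell\rfloor .
\]
\end{lemma}
\begin{proof}
Let $Q=\lceil\e^{L/s}G^{-\nu/s}\rceil$, which tends to infinity. Test $\lceil\lambda Q\rceil$ cells in the first stage, apply Lemma~\ref{lem:compose} a total of $\nu$ times, and let the remaining stages be nested with ratio $Q$. The division factors have product at least $\lambda Q^sG^\nu\geq n$. Since $u\leq1/Q+\lambda/n=o(1)$, each application costs at most $(1+\epsilon+o(1))\ell\lambda Q$ expected tests. Every other stage costs at most $\lambda Q+1$.
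\end{proof}

\begin{theorem}\label{thm:few}
If $\lambda\to\infty$, $s\to\infty$ and $s=o(L)$, then $\bar m_s=(1+o(1))\,\e^{-1}s\lambda(n/\lambda)^{1/s}$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, since $g^{-1}(y)=(1+o(1))\e^{y-1}$ as $y\to\infty$. For the upper bound, combine Lemmas~\ref{lem:hash}(a) and~\ref{lem:gain}. Here $\nu/s\to1/(\rho+2)$, so
\[
\limsup_{n\to\infty}\frac{\bar m_s}{s\lambda\e^{L/s}}\leq G_\rho^{-1/(\rho+2)}
\]
for every $\rho\geq2$. The right side tends to $\e^{-1}$ as $\rho\to\infty$.
\end{proof}

By passing to subsequences, Theorems~\ref{thm:many} and~\ref{thm:few} prove~\eqref{eq:main} for every sequence $s\to\infty$. When $\lambda$ is constant, large batches are unavailable and the answer changes.

\begin{theorem}\label{thm:bounded}
Let $\lambda>0$ be constant. If $s\to\infty$ and $s=o(\log n)$, then
\[
\bar m_s=(1+o(1))\,s\,n^{1/s}\sum_{d=1}^\infty\e^{-\lambda}\frac{\lambda^d}{d!}\,(d!)^{1/d}.
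\]
\end{theorem}
\begin{proof}
For the lower bound, condition on $D=d\geq1$, and let $m_d$ be the conditional expected number of tests. A stage with $M$ pools has at most $\sum_{i\leq d}\binom Mi\leq(M+d)^d/d!$ possible outcomes. By the chain rule and Jensen's inequality,
\[
d\log(n/d)\leq\log\binom nd\leq sd\log(m_d/s+d)-s\log d! .
\]
Thus $m_d\geq(1-o(1))\,s\,n^{1/s}(d!)^{1/d}$ for each fixed $d$. Summing over $d$ with Fatou's lemma proves the bound.

For the upper bound, fix $\epsilon\in(0,1)$ and an integer $b_0$. Test $W=\lceil n^{1/s}\rceil$ cells in the first stage, and let $b$ be the number of positive cells. If $b=0$, stop. If $b>b_0$, continue with nested stages of ratio $W$. This case contributes at most $sW\,\E[D\mathbf 1_{\{D>b_0\}}]$.

If $1\leq b\leq b_0$, take the tuple of Lemma~\ref{lem:hash}(b) for this $b$. Put $\nu=\lfloor(s-1)/\ell\rfloor$ and $Q=\lceil WG^{-\nu/(s-1)}\rceil$. Perform $\nu$ refinements in batches of $b$, followed by nested stages of ratio $Q$. This suffices because $WQ^{s-1}G^\nu\geq n$. When $D=b$, each refinement has a single batch, which is simple. The conditional expected cost is then at most
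\[
W+(1+\epsilon)sbQ=(1+o(1))\frac{1+\epsilon}{1-\epsilon}\,sW(b!)^{1/b}.
\]
The event $D>b$ requires two defectives in one first-stage cell, so it has probability $o(1)$. On this event, the expected cost given $\cD$ is $O(sWD^{\ell_0})$, where $\ell_0$ is the largest of the $b_0$ values of $\ell$. By Lemma~\ref{lem:prior} and the Cauchy--Schwarz inequality, it contributes $o(sW)$. Let $\epsilon\to0$ and $b_0\to\infty$.
\end{proof}

\section{Methods with a fixed number of stages}\label{sec:fixed}

\subsection{Lower bound on the expected number of tests}

For fixed $s$, the entropy count is not tight. We show that the last two stages together convey about two nats per defective less than it allows.

\begin{theorem}\label{thm:fixedlower}
If $\lambda\to\infty$ and $s\geq3$ is fixed, then $\bar m_s\geq(s\,\e^{3/s-1}-o(1))\,\lambda(n/\lambda)^{1/s}$.
\end{theorem}
\begin{proof}
Take an optimal algorithm. By adding at most one test per stage, we may assume that the pools of each stage partition the subjects. Let $M_j$ be the number of pools in stage $j$, and $Y_j$ the set of positive ones. Let $\cP_j$ be the set of subjects that lie in no negative pool during the first $j$ stages.

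We begin with an observation familiar from two-stage testing~\cite{MT11}. For $x\in\cP_{s-1}\setminus\cD$, both $\cP_{s-1}$ and $\cP_{s-1}\setminus\{x\}$ would produce the observed outcomes in the first $s-1$ stages. Some pool of the last stage must therefore meet $\cP_{s-1}$ exactly in $\{x\}$. Hence $M_s\geq|\cP_{s-1}|-D$.

Put $W=\e^{L/s}$, and define $a$ by
\[
a\lambda W=\sum_{j<s}\E[M_j]+\E|\cP_{s-1}| .
\]
Then $\bar m_s\geq a\lambda W-\lambda-s$. It suffices to prove that $a\geq s\,\e^{3/s-1}-o(1)$, and we may assume that $a\leq s$.

\emph{Step 1: collisions are rare.} Apply~\eqref{eq:gibbs} with $t=W$ to $Y_1,\dots,Y_{s-1}$, and then to $\cD\subseteq\cP_{s-1}$. This gives
\[
s\lambda\log W\leq H(\cD)\leq\Big(\lambda+\sum_{j<s}\E|Y_j|\Big)\log W+s\lambda .
\]
Since $\E|Y_j|\leq\E[D]\leq\lambda$, it follows that $\E[D-|Y_j|]=o(\lambda)$ for every $j<s$.

Call the pools of stage $s-2$ \emph{rows} and those of stage $s-1$ \emph{columns}. Let $\cD_1$ consist of the defectives that are the only defective both in their row and in their column, and let $\cD_0=\cD\setminus\cD_1$. At most $2(D-|Y_j|)$ defectives share a pool in stage $j$. Therefore $\lambda_0=\E|\cD_0|=o(\lambda)$. Let $V=(Y_1,\dots,Y_{s-2})$, which determines the rows, their outcomes, the columns and $\cP_{s-2}$.

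\emph{Step 2: the entropy of $\cD_0$.} First specify the columns that meet $\cD_0$. Then specify $\cD_0$ among the members of $\cP_{s-2}$ in these columns, all of whom belong to $\cP_{s-1}$. Two applications of~\eqref{eq:gibbs} with $t=W/\delta$ give $H(\cD_0\mid V)\leq2\lambda_0\log(W/\delta)+\delta s\lambda$. Letting $\delta\to0$ slowly, we obtain
\begin{equation}\label{eq:D0}
H(\cD_0\mid V)\leq2\lambda_0\log W+o(\lambda).
\end{equation}

\emph{Step 3: the entropy of $\cD_1$.} Let $p_x=\Pr(x\in\cD_1\mid V)$. For a positive row $i$, let $\xi_i$ be the conditional probability that it misses $\cD_1$. We can specify $\cD_1$ by naming, for each positive row, either its unique member of $\cD_1$ or ``none''. Hence
\[
H(\cD_1\mid V)\leq\E\sum_xp_x\log\frac1{p_x}+\E\sum_i\xi_i\log\frac1{\xi_i}.
\]
There are at most $D$ positive rows, and $\E\sum_i\xi_i\leq\lambda_0$. Since $\xi\log(1/\xi)\leq\xi\log(1/\delta)+\delta$, the second term is $o(\lambda)$.

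For a column $v$, let $\mu_v=\sum_{x\in v}p_x$ and $n_v=|v\cap\cP_{s-2}|$, and let $q_v$ be the conditional probability that $v$ is positive. A column contains at most one member of $\cD_1$, so $\mu_v\leq q_v$. Also, $\E\sum_vn_vq_v=\E|\cP_{s-1}|$. For any $t>0$,
\[
\sum_{x\in v}p_x\log\frac1{p_x}
\leq\mu_v\log\frac{n_v}{\mu_v}
\leq\mu_v\log\frac1{\mu_v}+\mu_v\log\frac{n_vq_v}{\mu_v}
\leq2\mu_v(\log t-1)+\frac{1+n_vq_v}{t}.
\]
The first inequality is Jensen's, and the last uses $\log y\leq y-1$ twice. For $t\geq\e$ we conclude that
\begin{equation}\label{eq:D1}
H(\cD_1\mid V)\leq2(\lambda-\lambda_0)(\log t-1)+\frac{\E[M_{s-1}]+\E|\cP_{s-1}|}{t}+o(\lambda).
\end{equation}

\emph{Step 4: conclusion.} Let $t=zW$, where $z=\e^{3/s-1}$. By~\eqref{eq:gibbs}, $H(V)\leq(s-2)\lambda\log t+\sum_{j\leq s-2}\E[M_j]/t$. Adding~\eqref{eq:D0} and~\eqref{eq:D1}, and using Lemma~\ref{lem:prior}, we find
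\[
\lambda(s\log W+1)\leq s\lambda\log(zW)-2\lambda+a\lambda/z+o(\lambda).
\]
Thus $a\geq z(3-s\log z)-o(1)=sz-o(1)$.
\end{proof}

\subsection{Constructive upper bound on the expected number of tests}

Lemma~\ref{lem:hash}(a) applies from five stages on. For four stages, we replace random pooling by pools of exactly two groups. Set $G_1=2$.

\begin{lemma}\label{lem:pair}
For all $0<G<G_1$ and $\epsilon>0$, there is a $b$ such that $(3,b,G,\epsilon)$ is attainable.
\end{lemma}
\begin{proof}
Let $q=\lfloor2Q/(b-1)\rfloor$, and divide each cell into $N=(b-1)q\geq2Q-b$ groups of $Q^2$ atoms. For every pair of cells, form $q$ pools, each with one group from either cell. The groups of each cell are assigned to its $N$ places by an independent uniform bijection. This stage uses $\binom b2q\leq bQ$ tests. Define $\cU$ and the guess as in Lemma~\ref{lem:hash}. Then $|\cU|\leq2d$.

Suppose that the batch is simple. Let $\psi(i)$ be the other cell represented in the pool of the positive group of cell $i$. The values $\psi(i)$ are independent, and $\psi(i)$ is uniform on $[b]\setminus\{i\}$. Except with probability at most $b/(2N)$, the positive groups lie in distinct pools. The positive pools are then the $b$ edges $\{i,\psi(i)\}$ of a multigraph, and a solution assigns to each vertex a distinct incident edge. A leaf has only one choice. Removing leaves repeatedly shows that every solution is correct at all vertices outside the cycles of $\psi$. A given vertex lies on a cycle with probability
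\[
\sum_{k=2}^b\frac1{b-1}\prod_{j=1}^{k-2}\Big(1-\frac j{b-1}\Big)=O(b^{-1/2}).
\]
Hence $\E[d']/b\leq O(b^{-1/2})+b/(2N)$.

Apply Lemma~\ref{lem:complete} with $w=1$. The total expected cost is at most $1+bQ(3+2/K+K\E[d']/b)$ on a simple batch, and $O(Qd)$ in general. Choose $K$, then $b$, and then $Q$ sufficiently large.
\end{proof}

\begin{theorem}\label{thm:fixedupper}
Let $\lambda\to\infty$. Then $\bar m_3=(3+o(1))\lambda(n/\lambda)^{1/3}$, and for every fixed $s\geq4$,
\[
\bar m_s\leq\big(s\,G_{s-3}^{-1/s}+o(1)\big)\,\lambda(n/\lambda)^{1/s}.
\]
The constant $s\,G_{s-3}^{-1/s}$ is less than $s$, and it exceeds the constant of Theorem~\ref{thm:fixedlower} by a factor of at most $\exp(2\e^{3-s}/s)$.
\end{theorem}
\begin{proof}
For $s=3$, let $Q=\lceil\e^{L/3}\rceil$. A first stage of $\lceil\lambda Q\rceil$ pools followed by two nested stages of ratio $Q$ matches Theorem~\ref{thm:fixedlower}. For $s\geq4$, apply Lemma~\ref{lem:gain} with $\ell=s-1$ and $\nu=1$. Use Lemma~\ref{lem:pair} if $s=4$, and Lemma~\ref{lem:hash}(a) with $\rho=s-3$ otherwise. Then let $G\to G_{s-3}$ and $\epsilon\to0$. The last claim holds because $\log G_\rho\geq\rho-2\e^{-\rho}>0$ for all $\rho\geq1$.
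\end{proof}

\section{Summary of the results and discussion}\label{sec:summary}

Table~\ref{tab:exact} lists the regimes in which $\bar m_s$ is determined to first order, and Table~\ref{tab:fixed} gives the bounds for small $s$. For $\lambda\to\infty$, the guarantee of~\cite{EM15} can be improved in either of two directions. With the same $L$ stages, the bound on the number of tests falls by the full factor $1.884$. With the same budget of $\e\lambda L$ tests, about $L/g(R)$ stages are necessary and sufficient, where $R>2$ solves $h(1/R)=1/\e$. This is roughly $0.33L$ stages.

\begin{table}[t]
\centering
\caption{The minimum expected number of tests with disjoint pools, for $\lambda=o(n)$ and $L=\log(n/\lambda)$}
\label{tab:exact}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Result & $\bar m_s$, up to a factor $1+o(1)$ & Assumptions\\
\hline\hline
Cor.~\ref{cor:half} & $\lambda\log_2(n/\lambda)$ & $\lambda\to\infty$, $s\geq(\frac12-o(1))\log_2(n/\lambda)$\\\hline
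Thm.~\ref{thm:many} & $s\lambda\,g^{-1}(L/s)$ & $\lambda\to\infty$, $L/s=O(1)$\\\hline
Thm.~\ref{thm:few} & $\e^{-1}s\lambda(n/\lambda)^{1/s}$ & $\lambda\to\infty$, $s\to\infty$, $s=o(L)$\\\hline
Thm.~\ref{thm:bounded} & $s\,n^{1/s}\sum_{d\geq1}\e^{-\lambda}\lambda^d(d!)^{1/d-1}$ & $\lambda$ constant, $s\to\infty$, $s=o(L)$\\\hline
Thm.~\ref{thm:fixedupper} & $3\lambda(n/\lambda)^{1/3}$ & $\lambda\to\infty$, $s=3$\\\hline
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Coefficient of $\lambda(n/\lambda)^{1/s}$ for fixed $s$, $\lambda\to\infty$ and $\lambda=o(n)$ (bounds rounded outward)}
\label{tab:fixed}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Number of stages $s$ & 3 & 4 & 5 & 6 & 7 & 8\\
\hline\hline
Nested testing~\cite{L62,EM15} & 3 & 4 & 5 & 6 & 7 & 8\\\hline
Upper bound, Thm.~\ref{thm:fixedupper} & 3 & 3.37 & 3.54 & 3.71 & 3.98 & 4.29\\\hline
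Lower bound, Thm.~\ref{thm:fixedlower} & 3 & 3.11 & 3.35 & 3.63 & 3.95 & 4.28\\\hline
\end{tabular}
\end{table}

Apart from Theorem~\ref{thm:bounded}, the proofs use the prior only through its symmetry and Lemma~\ref{lem:prior}. When $\lambda\to\infty$, the conclusions of that lemma also hold if $D$ is Binomial$(n,\lambda/n)$, or if $D$ is identically equal to an integer $\lambda$. The results for $\lambda\to\infty$ therefore carry over to these two priors, for algorithms as in Definition~\ref{def:alg}.

This has a consequence for the model of~\cite{G22}. There, a uniformly random set of $k=n^\theta$ subjects is defective, and each subject may enter at most $\Delta\leq\log^{1-\delta}n$ tests, for fixed $\theta,\delta\in(0,1)$. Put $m^*=\e^{-1}\Delta k(n/k)^{1/\Delta}$. By~\cite[Thm.~3.1]{G22}, for every fixed $\eta>0$, any adaptive algorithm with at most $(1-\eta)m^*$ tests fails with probability tending to one.

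\begin{corollary}
In this model, suppose that $\Delta\to\infty$. For every fixed $\epsilon>0$, there is an algorithm with $\Delta$ stages of disjoint pools and at most $(1+\epsilon)m^*$ tests that succeeds with probability tending to one.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:few} with $s=\Delta$ and $D=\lambda=k$ gives a zero-error algorithm whose number of tests $M$ satisfies $\E[M]\leq(1+o(1))m^*$. Applying the quoted converse to truncations of this algorithm shows that $\Pr(M\leq(1-\eta)m^*)\to0$ for every $\eta>0$. Hence $\E[(m^*-M)_+]=o(m^*)$, and so $\E[(M-m^*)_+]=o(m^*)$. By Markov's inequality, the budget $(1+\epsilon)m^*$ is exceeded with probability $o(1)$.
\end{proof}

All our results are asymptotic. In particular, Method~I uses very large batches, and we make no claim about moderate $n$. We have not determined the exact constant for any fixed $s\geq4$. Nor have we determined the tradeoff for constant $\lambda$ and $s$ of order $\log n$, which corresponds to the union channel with feedback and a bounded number of users.

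\end{document}
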